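\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\zer}{\operatorname{zer}}

\begin{document}
\title{Convergence of Inexact Proximal Algorithms under Nonsummable Errors of Unknown Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what an algorithm must know about {\it nonsummable errors} in the resolvent of a maximally monotone operator $A$ for its iterates to converge to a zero. If the errors are only known to vanish, no algorithm converges for all $A$, and R-continuity of $A^{-1}$ is the exact condition for approaching the solution set. In contrast, summability can be replaced by membership in {\it any} proper Borel solid subspace of $c_0$. For errors of order $k^{-\beta}$ and an R-H\"older continuous inverse with exponent $\theta$, we construct one algorithm, which knows neither the exponents nor the constants, whose iterates converge strongly at the optimal rate $k^{-\beta\theta+o(1)}$ on every problem. No such algorithm attains this rate uniformly, and we characterize the rates that can be attained uniformly.
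\end{abstract}

\section{Introduction and Motivations}

Let $A:\HH\rightrightarrows\HH$ be a {\it maximally monotone} operator on a real Hilbert space. We consider the {\it monotone inclusion}
\begin{equation}\label{main}
0\in Ax
\end{equation}
and assume that its solution set $S:=\zer A$ is nonempty. By Rockafellar's theorem \cite{Rock}, the {\it Proximal Point Algorithm} (\textbf{PPA}) with errors,
\begin{equation}\label{ppa}
x_{k+1}=J_{\gamma A}x_k+y_{k+1},\qquad J_{\gamma A}:=(I+\gamma A)^{-1},
\end{equation}
converges weakly to a solution when $\sum\|y_k\|<\infty$.

There are several ways to go beyond summability. Relaxed iterations with weights $\lambda_k$ converge when $\sum\lambda_k\|y_k\|<\infty$; see \cite{Comb}. Regularized iterations converge when the errors are small compared with the regularization parameters; see \cite{BM}. Errors that are only bounded, $\|y_k\|\le\delta$, were studied by Zaslavski \cite{Zas} and recently by Le, Mordukhovich and Th\'era \cite{LMT,LMT2}. In \cite{LMT}, iteration \eqref{ppa} is applied to the {\it Tikhonov regularization} $A+\epsilon I$. If $A^{-1}$ is {\it R-continuous} at zero with modulus $\rho$, this gives
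\begin{equation}\label{lmt}
\limsup_{k\to\infty}d(x_k,S)\le\delta(1+\gamma^{-1}\epsilon^{-1})+\rho\big(\epsilon\,d(0,S)\big),
\end{equation}
and the parameters are then tied by $\delta=\epsilon^2$. Estimate \eqref{lmt} does not assert that $(x_k)$ has a limit. Moreover, here as in \cite{BM,Comb}, the parameters have to match the errors. This leads to our question: {\it what must an algorithm know about the errors, and about the modulus $\rho$, for its iterates to converge to a solution, and to do so at the best rate?}

Our {\it first goal} is to settle the qualitative part. Theorem~\ref{thm:R} shows that if the errors are only known to vanish, then the R-continuity assumed in \cite{LMT} is {\it necessary} for any reasonable algorithm to approach $S$. It is also sufficient, without regularization. Theorem~\ref{thm:E} characterizes the spaces of error sequences for which some algorithm converges for every $A$. Among the Borel ones, only $c_0$ itself fails. The negative statements are relatives of Bakushinskii's veto \cite{Bak} on regularizing linear ill-posed problems without the noise level. The positive one estimates errors by repeated evaluations, as Harrach, Jahn and Potthast \cite{HJP} do for independent random noise. Our errors have no statistical structure.

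Our {\it second goal} concerns rates. Let $\|y_k\|=O(k^{-\beta})$ and $\rho(s)=Ls^\theta$ with $\beta,\theta\in(0,1]$. The best $\epsilon$ in \eqref{lmt} gives accuracy of order $\delta^{\theta/(1+\theta)}$. Recent residual estimates of order $1/N+\delta\log N$ after $N$ evaluations, such as that of Lee \cite{Lee}, lead to points at distance $k^{-\beta\theta+o(1)}$ from $S$. They do not keep these points from drifting along $S$. The difficulty is that a small observed residual may be an error, which should be ignored, or the only sign of a distant solution, which should be followed. Theorem~\ref{thm:rate} provides a {\it Self-calibrating Proximal Point Algorithm} (\textbf{SPPA}) that is told nothing about the problem and satisfies
\[
\|x_k-x_\infty\|\le k^{-\beta\theta+o(1)}\quad\mbox{for some }x_\infty\in S.
\]
The exponent cannot be improved. The term $o(1)$ depends on the problem, and Theorem~\ref{thm:unif} shows that this is unavoidable by describing all rates attainable {\it uniformly}. In particular, one algorithm can be uniformly optimal for a family of pairs $(\beta,\theta)$ if and only if the points $(\beta,\beta\theta)$ form a monotone subset of the plane. A price for adaptation, and a gap between pointwise and uniform rates, are familiar in nonparametric statistics \cite{BLZ,Lep}. We know of no earlier result of either kind for \eqref{main} with unknown errors.

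Section~\ref{s2} fixes the computational model and collects the tools. Section~\ref{s3} treats vanishing errors, Section~\ref{s4} analyzes \textbf{SPPA}, and Section~\ref{s5} deals with uniform rates. Section~\ref{s6} lists some open problems.

\section{Preliminaries from Nonlinear Analysis}\label{s2}

We fix a number $\gamma>0$ and a real Hilbert space $\HH\ne\{0\}$, with closed unit ball $\ball$ and a unit vector $h$. The normal cone operator of a closed convex set $Q$ is $N_Q$. The standard facts on monotone operators used below can be found in \cite{BC}.

Put $J:=J_{\gamma A}$ and $F:=I-J$. Both mappings are firmly nonexpansive and $\zer F=S$, so the {\it residual} $\|Fx\|$ is at most $d(x,S)$. The following notion comes from \cite{Le}; see also \cite{LMT}.

\begin{definition}
The mapping $A^{-1}$ is {\sc R-continuous} at zero if there are $\sigma\in(0,\infty]$ and a nondecreasing function $\rho$ with $\rho(0)=\rho(0^+)=0$ such that
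\[
A^{-1}(v)\subset S+\rho(\|v\|)\ball\quad\mbox{whenever }\|v\|<\sigma.
\]
It is {\sc R-H\"older continuous} with exponent $\theta$ if one can take $\rho(s)=Ls^\theta$.
\end{definition}

Equivalently, R-continuity means that $d(u_m,S)\to0$ whenever $v_m\in Au_m$ and $v_m\to0$. Since $Fx/\gamma\in A(Jx)$, it implies that
\begin{equation}\label{eb}
d(x,S)\le\|Fx\|+\rho(\|Fx\|/\gamma)\quad\mbox{whenever }\|Fx\|<\gamma\sigma.
\end{equation}

\begin{definition}
An {\sc instance} consists of a maximally monotone operator $A$ with $S\ne\varnothing$ and a sequence of errors $(y_k)$ in $\HH$. At step $k=1,2,\ldots$, an {\sc algorithm} chooses $z_k\in\HH$ and $\gamma_k\in(0,\gamma]$, receives the {\sc answer} $J_{\gamma_kA}z_k+y_k$, and outputs a point $x_k$. Its choices and outputs are arbitrary deterministic functions of the answers received so far.
\end{definition}

This covers the method of \cite{LMT}, because $J_{\gamma(A+\epsilon I)}x=J_{\gamma'A}(x/(1+\gamma\epsilon))$ with $\gamma'=\gamma/(1+\gamma\epsilon)$. Some bound on the stepsizes is needed, since $J_{\gamma_kA}0$ itself tends to a solution as $\gamma_k\to\infty$. The algorithms we construct use only $\gamma_k=\gamma$.

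In lower bounds we choose the answers step by step. Once the operator is specified, they define an error sequence and hence an instance. These errors are estimated as follows. If $A$ and $A'=A+C$ are maximally monotone and all values of $C$ lie in $\eta\ball$, then
\begin{equation}\label{pert}
\|J_{\gamma_kA'}z-J_{\gamma_kA}z\|\le\gamma\eta\quad\mbox{for all }z\in\HH,
\end{equation}
because $J_{\gamma_kA'}z=J_{\gamma_kA}(z-\gamma_kc)$ for some $c\in\eta\ball$.

Next we recall Tikhonov regularization with a center $x$. For $\lambda>0$, let
\[
R_\lambda:=(I+\lambda F)^{-1},\qquad F_\lambda:=(I-R_\lambda)/\lambda=F\circ R_\lambda.
\]
The mapping $F_\lambda$ is $\lambda^{-1}$-Lipschitz continuous, and
\begin{equation}\label{yos}
\|F_\lambda x\|\le\|Fx\|,\qquad\|x-R_\lambda x\|\le d(x,S).
\end{equation}
As $\lambda\to\infty$, the point $R_\lambda x$ converges strongly to the projection of $x$ onto $S$. It is the fixed point of the contraction $u\mapsto(x+\lambda Ju)/(1+\lambda)$, whose ratio is $\lambda/(1+\lambda)$. For integers $\lambda,n\ge1$, denote by $T_{\lambda,n}x$ the result of $2n(1+\lambda)$ inexact iterations of this contraction, started at $x$. If the errors in $J$ do not exceed $\delta$, summing a geometric series as in \cite{LMT} gives
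\begin{equation}\label{tik}
\|T_{\lambda,n}x-R_\lambda x\|\le e^{-2n}\|x-R_\lambda x\|+\lambda\delta.
\end{equation}

We also need a classical theorem of Jalali-Naini and Talagrand.

\begin{theorem}[\cite{Tal}]\label{thm:tal}
Let $\mathcal I$ be a family of subsets of $\N$ that is closed under subsets and finite unions, contains all finite sets, and does not contain $\N$. If $\mathcal I$ has the Baire property in $\{0,1\}^\N$, in particular if it is Borel, then $\N$ can be partitioned into finite intervals so that no member of $\mathcal I$ contains infinitely many of them.
\end{theorem}

\section{Convergence under Vanishing Errors}\label{s3}

For a single operator $A$, an algorithm could simply output a solution. A mild requirement excludes this. Call an algorithm {\it consistent} if $x_k\rightharpoonup u$ on every instance in which $0\in\operatorname{int}Au$ and only finitely many errors are nonzero. By monotonicity, such a point $u$ is the only solution, so \eqref{ppa} is consistent.

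\begin{theorem}\label{thm:R}
For a maximally monotone operator $A$ with $S\ne\varnothing$, the following are equivalent:

{\bf(a)} $A^{-1}$ is R-continuous at zero.

{\bf(b)} Iteration \eqref{ppa} satisfies $d(x_k,S)\to0$ whenever $y_k\to0$.

{\bf(c)} Some consistent algorithm satisfies $d(x_k,S)\to0$ whenever $y_k\to0$.

\noindent If $S$ is not a singleton, then for every consistent algorithm there are errors $y_k\to0$ for which $(x_k)$ has no weak limit.
\end{theorem}

\begin{proof}
Assume (a) and fix $\varepsilon>0$. By \eqref{eb}, there is $c\in(0,\varepsilon)$ such that $\|Fx'\|\ge c$ whenever $d(x',S)=\varepsilon$. For such $x'$, firm nonexpansiveness gives
\[
d(Jx',S)\le\sqrt{\varepsilon^2-c^2}=:\varepsilon-2\mu.
\]
If $d(x,S)\ge\varepsilon$, take such a point $x'$ on the segment from $x$ to its projection onto $S$. Then
\[
d(Jx,S)\le\|x-x'\|+d(Jx',S)\le d(x,S)-2\mu.
\]
Once the errors are below $\mu$, we thus have $d(x_{k+1},S)\le\max\{d(x_k,S)-\mu,\varepsilon+\mu\}$. Hence $\limsup d(x_k,S)\le2\varepsilon$, which proves (b). Clearly (b) implies (c).

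Now take a consistent algorithm, pairs $v_m\in Au_m$ with $v_m\to0$, and weakly open sets $U_m\ni u_m$. We claim that there are errors $y_k\to0$ and steps $k_1<k_2<\cdots$ with $x_{k_m}\in U_m$. The operator
\[
A_m:=A-v_m+m^{-1}\partial\|\cdot-u_m\|
\]
is maximally monotone, and $0\in\operatorname{int}A_mu_m$. Suppose that the answers are fixed up to step $k_{m-1}$, where $k_0=0$. Continuing forever with exact answers for $A_m$ would give an instance for $A_m$ with finitely many nonzero errors. Therefore, this continuation reaches a step $k_m>k_{m-1}$ with $x_{k_m}\in U_m$, after which we pass to $A_{m+1}$. By \eqref{pert}, the errors relative to $A$ in the $m$th phase are at most $\gamma(\|v_m\|+1/m)$. This proves the claim.

If (a) fails, there are such pairs with $d(u_m,S)>\varepsilon$ for some $\varepsilon>0$. The set $\{x\mid d(x,S)>\varepsilon\}$ is weakly open, so (c) fails. If $S$ has two points, let $u_m$ alternate between them, let $v_m=0$, and let $U_m$ alternate between two open half-spaces at positive distance from each other. Then $(x_k)$ has no weak limit.
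\end{proof}

So convergence for all operators requires some information about the errors. To express it, call a linear subspace $\EE$ of $c_0$ an {\it error space} if it contains the finitely supported sequences and is {\it solid}, i.e., $a\in\EE$ and $|a'_k|\le|a_k|$ for all $k$ imply $a'\in\EE$. Rockafellar's theorem concerns $\EE=\ell^1$.

\begin{theorem}\label{thm:E}
For an error space $\EE$, the following are equivalent:

{\bf(a)} Some algorithm converges weakly to a solution on every instance with $(\|y_k\|)\in\EE$.

{\bf(b)} There is a partition of $\N$ into consecutive finite intervals $\Delta_1,\Delta_2,\ldots$ such that every $a\in\EE$ satisfies $\min_{k\in\Delta_m}|a_k|\le1/m$ for all large $m$.

{\bf(c)} Some algorithm converges strongly to the minimal norm solution on every instance with $(\|y_k\|)\in\EE$.

\noindent If $\EE$ is a Borel subset of $c_0$, these conditions hold if and only if $\EE\ne c_0$.
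\end{theorem}

\begin{proof}
Assume (a), and let $A:=N_{[-h,h]}$. Given a partition and a set $Z\subset\N$, consider the following answers. During $\Delta_m$, they are exact for $A$ if $m\notin Z$. If $m\in Z$, they are exact for
\[
A-\frac{s_m}{\gamma m}\,h,\qquad s_m:=(-1)^{|Z\cap[1,m]|},
\]
whose only zero is $s_mh$. If these last answers were continued forever, (a) would give $x_k\rightharpoonup s_mh$. There are finitely many possibilities for $Z\cap[1,m-1]$. Hence we can choose the intervals inductively, independently of $Z$, so long that
\[
s_m\langle x_{\max\Delta_m},h\rangle\ge1/2\quad\mbox{for all }Z\subset\N\mbox{ and }m\in Z.
\]
If this partition violated (b), the set $Z:=\{m\mid\min_{k\in\Delta_m}|a_k|>1/m\}$ would be infinite for some $a\in\EE$. For this $Z$, the errors relative to $A$ satisfy $\|y_k\|\le|a_k|$ by \eqref{pert}. The signs $s_m$ alternate along $Z$, so $(x_k)$ has no weak limit. This contradicts (a) and proves (b).

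Assume (b). During each interval $\Delta_m$, the algorithm queries a single point $z$ repeatedly. Let $c_m$ be $1/m$ plus the diameter of the set of answers. The algorithm knows $c_m$, and $c_m\to0$ because $y_k\to0$. For large $m$, one answer is within $1/m$ of $Jz$, so all of them are within $c_m$ of $Jz$.

In stage $n=1,2,\ldots$, the algorithm computes $T_{n,n}0$. It repeats each required evaluation over successive intervals until $c_m\le n^{-2}$, and it uses an answer from that interval. Every stage terminates. For large $n$, all answers used have errors at most $n^{-2}$, so \eqref{yos} and \eqref{tik} give
\[
\|T_{n,n}0-R_n0\|\le e^{-2n}d(0,S)+1/n.
\]
Outputting the result of the last completed stage yields (c). Clearly (c) implies (a).

If (b) holds, the sequence equal to $2/m$ on $\Delta_m$ lies in $c_0\setminus\EE$. Conversely, let $\EE$ be Borel and pick $\bar a\in c_0\setminus\EE$. The mapping $Z\mapsto\bar a\mathbf 1_Z$ is continuous from $\{0,1\}^\N$ to $c_0$. Thus Theorem~\ref{thm:tal} applies to $\mathcal I:=\{Z\mid\bar a\mathbf 1_Z\in\EE\}$. For $a\in\EE$, solidity gives $\{k\mid|a_k|\ge|\bar a_k|\}\in\mathcal I$. Consequently, all but finitely many of the intervals from Theorem~\ref{thm:tal} contain an index $k$ with $|a_k|<|\bar a_k|$. Group these intervals into consecutive blocks $\Delta_m$ so that $\Delta_m$ contains one of them on which $|\bar a_k|\le1/m$. Then (b) holds.
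\end{proof}

\begin{remark}
{\bf(i)} Theorem~\ref{thm:E} covers spaces that no weighted summability condition does. Identify $\N$ with the rationals in $[0,1]$, and let $\EE$ consist of the null sequences with nowhere dense support. This is a proper Borel error space. If $\lambda_k\ge0$ and $\sum\lambda_k=\infty$, then by compactness there is a point all of whose neighborhoods have infinite $\lambda$-mass. Choose disjoint finite sets of mass at least one that shrink to this point, and put $a_k=1/n$ on the $n$th set and $a_k=0$ elsewhere. Then $a\in\EE$, but $\sum\lambda_ka_k=\infty$.

{\bf(ii)} The Borel assumption cannot be dropped. For a free ultrafilter $\mathcal U$, the null sequences that vanish on some member of $\mathcal U$ form a proper error space. It violates (b), since $\mathcal U$ contains either the union of the even intervals or that of the odd ones.
\end{remark}

\section{Convergence of \textbf{SPPA}}\label{s4}

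For $\beta,\theta\in(0,1]$, let $\PP(\beta,\theta)$ be the class of instances in which $\|y_k\|=O(k^{-\beta})$ and $A^{-1}$ is R-H\"older continuous at zero with exponent $\theta$. For $M\ge1$, its subclass $\PP_M(\beta,\theta)$ is defined by
\[
d(0,S)\le M,\qquad\|y_k\|\le Mk^{-\beta}\ \ (k\ge1),\qquad A^{-1}(v)\subset S+M\|v\|^\theta\ball\ \ (v\in\HH).
\]

We begin with a procedure that lists candidates for the next iterate. It recenters the Tikhonov term while doubling its weight. This idea comes from the recursive regularization of Allen-Zhu \cite{AZ}; see \cite{CL} for minimax problems.

\begin{lemma}\label{lem:search}
For $x\in\HH$ and an integer $n\ge1$, there is a procedure ${\rm Search}(x,n)$ that uses between $2^n$ and $17n2^n$ evaluations and returns a finite set $P\ni x$ with numbers $\omega(p)$, $p\in P$. If the errors in these evaluations are at most $\eta$, then $\big|\omega(p)-\|Fp\|\big|\le\eta$ on $P$. If also $d(x,S)\le2^n\eta$, then some $p\in P$ satisfies
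\begin{equation}\label{cand}
\omega(p)\le11n\eta,\qquad\|p-x\|\le52n\,d(x,S).
\end{equation}
The procedure does not depend on $\eta$.
\end{lemma}

\begin{proof}
For each $i=1,\ldots,n$, start from $p_i:=x$, compute
\[
p_{j-1}:=T_{2^j,n}\,p_j,\qquad j=i,i-1,\ldots,0,
\]
and put the final point $p_{-1}$ in $P$. Add $x$ to $P$. Query each $p\in P$ once, and let $\omega(p)$ be the distance from $p$ to the answer. The number of evaluations is at least $2^n$ and at most $n+1+\sum_{i=1}^n8n2^i\le17n2^n$.

It remains to verify \eqref{cand}. Write $d:=d(x,S)$. If $d\le\eta$, take $p=x$. Otherwise, consider the run with $2^{i-1}<d/\eta\le2^i$. Set $\kappa:=e^{-2n}$, $g_j:=\|F_{2^j}p_j\|$ for $j\ge0$, and $g_{-1}:=\|Fp_{-1}\|$. By \eqref{yos}, we have $g_i\le\eta$. The point $R_{2^j}p_j$ has residual $g_j$, and \eqref{tik} gives
\[
\|p_{j-1}-R_{2^j}p_j\|\le2^j(\kappa g_j+\eta).
\]
Using \eqref{yos} and the Lipschitz continuity of $F_{2^{j-1}}$, or of $F$ when $j=0$, we get
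\[
g_{j-1}\le(1+2\kappa)g_j+2\eta.
\]
Since $(1+2\kappa)^{n+1}\le2$, all the numbers $g_j$ are at most $2(2n+3)\eta\le10n\eta$. Hence $\omega(p_{-1})\le11n\eta$, and
\[
\|p_{-1}-x\|\le\sum_{j=0}^i2^j\big((1+\kappa)g_j+\eta\big)\le26n2^i\eta\le52nd.\qedhere
\]
\end{proof}

The next iterate will be the best candidate within a certain radius, and choosing this radius requires both exponents. The algorithm measures past errors and past distances to $S$ much later, when the answers are more accurate. The relevant exponents are lower limits of these measurements, which no finite record determines. We therefore keep the minima over {\it all} tails of the record and let the current residual select one tail.

\medskip\noindent
{\bf Self-calibrating Proximal Point Algorithm (SPPA).} Set $\xi_0:=0$. Epoch $m=1,2,\ldots$ has three parts. The output $x_k$ is always the most recently computed point $\xi_m$.

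\smallskip
{\bf1. Level.} Part 3 of the earlier epochs has produced numbers $\hat\beta_l,\hat\theta_l\in(0,1]$ for all $l$ with $l^3<m$. For $j\ge1$ with $j^3<m$, put
\[
b_{j,m}:=\frac j{j+1}\min_{l\ge j,\ l^3<m}\hat\beta_l,\qquad
\vartheta_{j,m}:=\frac j{j+1}\min_{l\ge j,\ l^3<m}\hat\theta_l.
\]
Query $\xi_{m-1}$, and let $\omega_m$ be its distance to the answer. Let $j(m)$ be the largest such $j$ with $\omega_m\le2^{-mb_{j,m}}$, or zero if there is none.

\smallskip
{\bf2. Move.} If $j(m)=0$, run ${\rm Search}(0,m)$ and let $\xi_m$ minimize $\omega$ over $P$. If $j:=j(m)\ge1$, run ${\rm Search}(\xi_{m-1},m)$ and let $\xi_m$ minimize $\omega$ over the points $p\in P$ with
\begin{equation}\label{radius}
\|p-\xi_{m-1}\|\le2^{-mb_{j,m}\vartheta_{j,m}}.
\end{equation}

{\bf3. Calibration} (only if $m=l^3$ for an integer $l$). Repeat the queries made in Parts 1 and 2 of epoch $l$. Let $\hat\delta_l$ be $2^{-l}$ plus the largest distance between an old answer and the corresponding new one. Query $\xi_l$, obtaining an answer $w$, and compute
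\[
\hat f_l:=2^{-l}+\|\xi_l-w\|,\qquad\hat d_l:=2^{-l}+\|\xi_l-T_{\lambda,l}\,\xi_l\|\quad\mbox{with }\lambda=2^{l^2}.
\]
Set $\hat\beta_l:=\max\{1/l,-l^{-1}\log_2\hat\delta_l\}$. Let $\hat\theta_l$ be the largest $\vartheta\in[1/l,1]$ with $\hat d_l\le\hat f_l^{\,\vartheta}$, or $1/l$ if there is none.

\begin{theorem}\label{thm:rate}
For all $\beta,\theta\in(0,1]$ and every instance in $\PP(\beta,\theta)$, the outputs of {\bf SPPA} converge strongly to a point $x_\infty\in S$, and
\[
\|x_k-x_\infty\|=O(k^{-r})\quad\mbox{for every }r<\beta\theta.
\]
\end{theorem}

\begin{proof}
Epoch $m$ uses at least $2^m$ and at most $O(m2^m)$ evaluations. Hence its steps satisfy $2^{m-1}\le k\le O(m2^m)$, and its errors are $O(2^{-\beta m})$. Let $\delta_m$ be the largest error norm in Parts 1 and 2 of epoch $m$, and write
\[
f_m:=\|F\xi_m\|,\qquad d_m:=d(\xi_m,S).
\]
Note that $b_{j,m}$ and $\vartheta_{j,m}$ increase with $j$ and do not increase with $m$.

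\smallskip
{\it Step 1: the measured error exponent.} The errors in epoch $l^3$ are below $2^{-l}$ for large $l$. Therefore, eventually
\begin{equation}\label{meas}
\delta_l\le\hat\delta_l\le\delta_l+2^{1-l},\qquad f_l\le\hat f_l\le f_l+2^{1-l}.
\end{equation}
Thus $\beta_*:=\liminf\hat\beta_l\in[\beta,1]$, and $\delta_l\le2^{-l\hat\beta_l}$ for large $l$. It follows that
\begin{equation}\label{err}
\mbox{for each }b<\beta_*,\qquad\delta_m\le2^{-mb}\quad\mbox{for large }m.
\end{equation}
For fixed $j$, the numbers $b_{j,m}$ tend from above to $b_j:=\frac j{j+1}\inf_{l\ge j}\hat\beta_l$. The sequence $(b_j)$ is positive and increases strictly to $\beta_*$.

\smallskip
{\it Step 2: the residuals vanish.} Fix an integer $q\ge1$. We shall prove that
\begin{equation}\label{res}
f_m\le12m2^{-mb_q}\quad\mbox{for large }m.
\end{equation}
Put $\eta:=2^{-mb_q}$, so that $\delta_m\le\eta$ for large $m$ and $2^m\eta\to\infty$. If $j(m)=0$, Lemma~\ref{lem:search} gives $f_m\le11m\eta+\eta$. If $j(m)\ge q$, then $\omega_m\le\eta$. Since $\xi_{m-1}$ is itself a candidate satisfying \eqref{radius}, we get
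\[
f_m\le f_{m-1}+2\delta_m\le\omega_m+3\delta_m\le4\eta.
\]
The case $1\le j(m)<q$ is postponed to Step 4. It does not occur for $q=1$, so we already know that $f_m\to0$. By \eqref{eb}, this yields $d_m=O(f_m^\theta)$ and $d_m\to0$.

\smallskip
{\it Step 3: the measured H\"older exponent.} Let $\lambda=2^{l^2}$. The residual of $R_\lambda\xi_l$ is at most $d_l/\lambda$. Hence \eqref{eb}, \eqref{yos} and \eqref{tik} give
\begin{gather*}
0\le d_l-\|\xi_l-R_\lambda\xi_l\|\le d(R_\lambda\xi_l,S)=O(2^{-\theta l^2}),\\
\|T_{\lambda,l}\,\xi_l-R_\lambda\xi_l\|=O\big(e^{-2l}+2^{l^2-\beta l^3}\big).
\end{gather*}
Both bounds are $o(2^{-l})$, so $d_l\le\hat d_l\le d_l+2^{1-l}$ for large $l$. Since eventually $\hat f_l\ge\max\{f_l,2^{-l}\}$ and $\hat f_l\to0$, we obtain $\hat d_l=O(\hat f_l^{\,\theta})$. Thus $\theta_*:=\liminf\hat\theta_l\in[\theta,1]$, and $\hat d_l\le\hat f_l^{\,\hat\theta_l}$ for large $l$. Together with \eqref{meas}, this shows that
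\begin{equation}\label{dist}
\mbox{for each }\vartheta\in(0,\theta_*),\qquad d_l\le(f_l+2^{1-l})^\vartheta\quad\mbox{for large }l.
\end{equation}
As in Step 1, the numbers $\vartheta_{j,m}$ tend from above to positive limits $\vartheta_j$, which increase strictly to $\theta_*$.

\smallskip
{\it Step 4: the remaining case of \eqref{res}.} Fix $\vartheta\in(\vartheta_q,\theta_*)$. Let $m$ be large and $1\le j:=j(m)<q$. Then $b_1\le b_{j,m}\le b_q$, and so
\[
f_{m-1}+2^{2-m}\le\omega_m+\delta_m+2^{2-m}\le6\cdot2^{-mb_{j,m}}.
\]
Since $\vartheta_{j,m}\le\vartheta_q<\vartheta$ for large $m$, estimate \eqref{dist} gives
\[
52m\,d_{m-1}\le312m\,2^{-mb_{j,m}\vartheta}\le2^{-mb_{j,m}\vartheta_{j,m}}.
\]
Also $d_{m-1}\le2^m\eta$. Therefore, the candidate in \eqref{cand} exists and satisfies \eqref{radius}. It follows that $f_m\le11m\eta+\eta$, which completes the proof of \eqref{res} for every $q$.

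\smallskip
{\it Step 5: the moves are short.} Fix $q$ again. By \eqref{err} and by \eqref{res} with $q+1$, we have
\[
\omega_m\le f_{m-1}+\delta_m\le25m2^{-mb_{q+1}}\le2^{-mb_{q,m}}
\]
for large $m$, because $b_{q,m}\to b_q<b_{q+1}$. Thus eventually $j(m)\ge q$, and \eqref{radius} gives
\[
\|\xi_m-\xi_{m-1}\|\le2^{-mb_q\vartheta_q}.
\]
Hence $(\xi_m)$ converges strongly to a point $x_\infty$, with $\|\xi_m-x_\infty\|=O(2^{-mb_q\vartheta_q})$. This point lies in $S$ since $d_m\to0$. It remains to recall that $k=2^{m+o(m)}$ in epoch $m$ and that $b_q\vartheta_q\to\beta_*\theta_*\ge\beta\theta$ as $q\to\infty$.
\end{proof}

The exponent is optimal even for algorithms that know all the parameters.

\begin{proposition}\label{prop:low}
Let $\beta,\theta\in(0,1]$ and $M:=\max\{3,2\gamma\}$. For every algorithm, there is an instance in $\PP_M(\beta,\theta)$ on which $d(x_k,S)\ge k^{-\beta\theta}/4$ for infinitely many $k$.
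\end{proposition}

\begin{proof}
Put $\eta_i:=3^{-i/\theta}$ and $k_i:=\lfloor\eta_i^{-1/\beta}\rfloor$ for $i\ge1$, and let $k_0:=0$ and $Q_0:=[0,h]$. Let $\varphi_0$ be zero on $Q_0$ and $\infty$ elsewhere. For $k_{i-1}<k\le k_i$, give exact answers for $\partial\varphi_{i-1}$. One of the two closed outer thirds of $Q_{i-1}$ is at distance at least $3^{-i}/2$ from $x_{k_i}$. Call it $Q_i$, and set $\varphi_i:=\varphi_{i-1}+\eta_i\,d(\cdot,Q_i)$.

Let $\varphi:=\lim\varphi_i$ and $A:=\partial\varphi$, and let $u$ be the common point of the segments $Q_i$. By \eqref{pert}, the errors for $k_{i-1}<k\le k_i$ are at most $\gamma\sum_{l\ge i}\eta_l\le2\gamma k^{-\beta}$. If $x\in Q_{i-1}\setminus Q_i$, then $\varphi$ decreases with slope at least $\eta_i$ from $x$ toward $Q_i$. So every $v\in Ax$ satisfies $\|v\|\ge\eta_i$, and $\|x-u\|\le3^{1-i}\le3\|v\|^\theta$. Thus $S=\{u\}$ and the instance lies in $\PP_M(\beta,\theta)$. Finally, $\|x_{k_i}-u\|\ge3^{-i}/2\ge k_i^{-\beta\theta}/4$.
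\end{proof}

\begin{remark}
Theorem~\ref{thm:rate} extends to the inclusion $0\in Ax+Bx$, treated in \cite{LMT} by Tseng's method. Here $B:\HH\to\HH$ is monotone and $L$-Lipschitz continuous, $\gamma L<1$, and the assumptions are imposed on $(A+B)^{-1}$. Simulate the $k$th evaluation $J_{\gamma(A+B)}z_k$ by $O(\log(k+1))$ inexact iterations of the contraction $u\mapsto J_{\gamma A}(z_k-\gamma Bu)$, started at $z_k$. For a solution $x^*$, the resulting error is at most $k^{-2}\|z_k-x^*\|+O(k^{-\beta})$. Every query of \textbf{SPPA} is a convex combination of zero and earlier answers, so $\|z_k-x^*\|=O(k)$ by induction. The simulated errors are therefore $O(k^{-\beta})$, and the logarithmic overhead does not change the exponent.
\end{remark}

\section{Uniform Convergence Rates}\label{s5}

Let $(\beta_i,\theta_i)_{i\in\Lambda}$ be any family in $(0,1]^2$, finite or not. We say that exponents $r_i>0$ are {\it uniformly attainable} if for every $M\ge1$ there is one algorithm with the following property. For each $i$, it converges strongly to a solution $x_\infty$ on every instance in $\PP_M(\beta_i,\theta_i)$, and
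\[
\sup_{\PP_M(\beta_i,\theta_i)}\|x_k-x_\infty\|\le k^{-r_i+o(1)}\quad\mbox{as }k\to\infty.
\]
The algorithm may know $M$ and the family, but not the index $i$. Below, an interval whose endpoints are in the wrong order is empty.

\begin{theorem}\label{thm:unif}
The following are equivalent:

{\bf(a)} The exponents $(r_i)$ are uniformly attainable.

{\bf(b)} For every $i\in\Lambda$, the set $B_i:=[r_i/\theta_i,\beta_i]\setminus\bigcup_{j\in\Lambda}(\beta_j,r_j/\theta_i)$ is nonempty.

{\bf(c)} There are numbers $b_i\le\beta_i$ and $t_i\in[r_i,b_i\theta_i]$ such that $(b_i-b_j)(t_i-t_j)\ge0$ for all $i,j$.

\noindent In particular, the optimal exponents $r_i=\beta_i\theta_i$ are uniformly attainable if and only if
\[
(\beta_i-\beta_j)(\beta_i\theta_i-\beta_j\theta_j)\ge0\quad\mbox{for all }i,j\in\Lambda.
\]
\end{theorem}

\begin{proof}
{\it (a) implies (b).} Take the algorithm for $M=\max\{3,2\gamma\}$. Suppose that $B_i=\varnothing$, and write $(\beta,\theta,r):=(\beta_i,\theta_i,r_i)$. Proposition~\ref{prop:low} gives $r/\theta\le\beta$. The open intervals $(\beta_j,r_j/\theta)$ thus cover $[a_0,\beta]$ for some $a_0\in(0,r/\theta)$. By compactness, there are $a_0<a_1<\cdots<a_N=\beta$ such that each $[a_{l-1},a_l]$ lies in one of them.

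For small $\eta>0$, put
\[
k_l:=\lfloor\eta^{-1/a_l}\rfloor,\qquad Q:=[-\eta^\theta h,\eta^\theta h],\qquad A_s:=N_Q-s\eta h\quad(s=0,\pm1).
\]
Note that $k_N\le\cdots\le k_0$. Give exact answers for $A_0$ up to step $k_N$. Choose $s=\pm1$ with $s\langle x_{k_N},h\rangle\le0$, and give exact answers for $A_s$ from then on.

We have $A_s^{-1}(v)=\{s\eta^\theta h\}$ for $\|v\|<\eta$, and $A_s^{-1}(v)\subset Q$ for all $v$. The errors relative to $A_s$ are at most $\gamma\eta\le\gamma k^{-\beta}$ up to step $k_N$ and zero afterward. So this run is an instance in $\PP_M(\beta,\theta)$. As $\eta\to0$, we get $\|x_{k_0}-s\eta^\theta h\|\le\eta^{r/a_0+o(1)}=o(\eta^\theta)$, and therefore
\begin{equation}\label{must}
\|x_{k_0}-x_{k_N}\|\ge(1-o(1))\eta^\theta.
\end{equation}

Now fix $l$, and pick $j$ with $[a_{l-1},a_l]\subset(\beta_j,r_j/\theta)$. Modify the run by returning to exact answers for $A_0$ after step $k_{l-1}$. This changes neither $x_{k_l}$ nor $x_{k_{l-1}}$. The errors relative to $A_0$ are at most $\gamma\eta\le\gamma k^{-\beta_j}$ up to step $k_{l-1}$ and zero afterward. Since $A_0^{-1}(v)\subset Q=\zer A_0$ for all $v$, the modified run is an instance in $\PP_M(\beta_j,\theta_j)$. Comparing both outputs with its limit gives
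\[
\|x_{k_{l-1}}-x_{k_l}\|\le\eta^{r_j/a_l+o(1)}=o(\eta^\theta).
\]
Summing over $l=1,\ldots,N$ contradicts \eqref{must}.

\smallskip
{\it (b) implies (c).} The sets $B_i$ are compact, so we can put $b_i:=\max B_i$. We claim that $b_j<b_i$ implies $r_j\le b_i\theta_i$. Suppose instead that $r_j>b_i\theta_i$. Since $b_i\notin(\beta_j,r_j/\theta_i)$, we have $b_i\le\beta_j$, and hence $b_i\in[r_j/\theta_j,\beta_j]$. Moreover, $\theta_j\ge r_j/b_j>\theta_i$. So each interval removed in the definition of $B_j$ lies in the corresponding interval for $B_i$ and misses $b_i$. Thus $b_i\in B_j$, which contradicts the maximality of $b_j$.

Define $t_i:=\sup\big(\{r_i\}\cup\{r_j\mid b_j<b_i\}\big)$. The claim gives $r_i\le t_i\le b_i\theta_i$, and $b_j<b_i$ implies $t_j\le t_i$.

\smallskip
{\it (c) implies (a).} Put $K:=48M(1+M\max\{1,\gamma^{-1}\})$. Let $n_m$ be the least integer $n\ge m$ with $2^{n-m}\ge Kn$. This sequence is nondecreasing, and $n_m=m+O(\log m)$. Set $\xi_0:=0$. In epoch $m$, run ${\rm Search}(\xi_{m-1},n_m)$ and form the sets
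\[
P_i:=\big\{p\in P\;\big|\;\omega(p)\le22Mn_m2^{-mb_i},\ \ \|p-\xi_{m-1}\|\le52Kn_m2^{-mt_i}\big\},\qquad i\in\Lambda.
\]
By (c), these subsets of the finite set $P$ are totally ordered by inclusion. Hence the nonempty ones have a common point, which we take as $\xi_m$. If all are empty, put $\xi_m:=\xi_{m-1}$. The output is again the latest $\xi_m$.

Consider an instance in $\PP_M(\beta_i,\theta_i)$. We show by induction that
\begin{equation}\label{inv}
d(\xi_{m-1},S)\le Kn_m2^{-mt_i}.
\end{equation}
This holds for $m=1$, since $t_i\le1$ and $M\le K/2$. Assume it for some $m$. The steps of epoch $m$ satisfy $k\ge2^{m-1}$, so its errors are at most $\eta:=2M2^{-mb_i}$. Furthermore, $d(\xi_{m-1},S)\le Kn_m\le2^{n_m}\eta$. Lemma~\ref{lem:search} shows that $P_i\ne\varnothing$, and so $\xi_m\in P_i$. Then $\|F\xi_m\|\le24Mn_m2^{-mb_i}$. Using \eqref{eb} with $\sigma=\infty$ and the inequality $t_i\le b_i\theta_i$, we obtain
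\[
d(\xi_m,S)\le\tfrac12Kn_m2^{-mt_i}\le Kn_{m+1}2^{-(m+1)t_i}.
\]
This proves \eqref{inv}, and it shows that $\xi_m\in P_i$ for every $m$. Consequently, $(\xi_m)$ converges to a point $x_\infty\in S$, and
\[
\|\xi_m-x_\infty\|\le52K\sum_{l>m}n_l2^{-lt_i}=2^{-mt_i+o(m)}
\]
uniformly over the class. Since $k=2^{m+o(m)}$ in epoch $m$ and $t_i\ge r_i$, we get (a).

Finally, if $r_i=\beta_i\theta_i$, then (c) forces $b_i=\beta_i$ and $t_i=\beta_i\theta_i$. This gives the last assertion.
\end{proof}

\begin{remark}
{\bf(i)} Knowing any one of the numbers $\beta$, $\theta$ and $\beta\theta$ suffices for the optimal exponent to be uniformly attainable. Indeed, the points $(\beta,\beta\theta)$ then lie on a vertical line, a ray from the origin, or a horizontal line.

{\bf(ii)} Two classes can already be incompatible. The optimal exponents for $(\beta,\theta)=(1/2,1)$ and $(1,1/4)$ are $1/2$ and $1/4$. By (b), uniformly attainable exponents satisfy $r_1\le1/4$ or $r_2\le1/8$. So one of the two must be halved, although \textbf{SPPA} attains both on each individual instance.

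{\bf(iii)} On the whole square $(0,1]^2$, the exponent $\min\{\beta,\theta\}^2$ is uniformly attainable. To see this, take $b=\min\{\beta,\theta\}$ and $t=b^2$ in (c).
\end{remark}

\section{Concluding Remarks and Future Research}\label{s6}

What an inexact proximal method must know depends on the guarantee sought. For convergence on all monotone inclusions, it is enough to know any proper Borel error space containing the errors, and it is not enough to know that they vanish. For the optimal exponent on each R-H\"older problem with polynomially decaying errors, nothing further is needed. For the same exponent uniformly, the possible points $(\beta,\beta\theta)$ must lie in a known monotone set.

Our rates are sharp in the exponent only, and we count only resolvent evaluations. In particular, \textbf{SPPA} calibrates itself very slowly, and we make no claim about its practical efficiency. It remains open which logarithmic factors are necessary in Theorem~\ref{thm:unif}, and whether its criterion stays the same when $M$ is also unknown. Another problem is to extend Theorem~\ref{thm:rate} from power functions to general moduli of R-continuity.

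\begin{thebibliography}{99}

\bibitem{AZ} Z. Allen-Zhu, How to make the gradients small stochastically: even faster convex and nonconvex SGD, Advances in Neural Information Processing Systems 31 (2018).

\bibitem{Bak} A. B. Bakushinskii, Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion, USSR Comput. Math. Math. Phys. 24 (1984), 181--182.

\bibitem{BC} H. H. Bauschke and P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edition, Springer, Cham, 2017.

\bibitem{BM} O. A. Boikanyo and G. Moro\c{s}anu, A proximal point algorithm converging strongly for general errors, Optim. Lett. 4 (2010), 635--641.

\bibitem{BLZ} L. D. Brown, M. G. Low and L. H. Zhao, Superefficiency in nonparametric function estimation, Ann. Statist. 25 (1997), 2607--2625.

\bibitem{CL} L. Chen and L. Luo, Near-optimal algorithms for making the gradient small in stochastic minimax optimization, J. Mach. Learn. Res. 25 (2024).

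\bibitem{Comb} P. L. Combettes, Solving monotone inclusions via compositions of nonexpansive averaged operators, Optimization 53 (2004), 475--504.

\bibitem{HJP} B. Harrach, T. Jahn and R. Potthast, Beyond the Bakushinskii veto: regularising linear inverse problems without knowing the noise distribution, Numer. Math. 145 (2020), 581--603.

\bibitem{Le} B. K. Le, R-continuity with applications to convergence analysis of Tikhonov regularization and DC programming, J. Convex Anal. 31 (2024), 243--254.

\bibitem{LMT} B. K. Le, B. S. Mordukhovich and M. A. Th\'era, Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions, arXiv:2606.01536 (2026).

\bibitem{LMT2} B. K. Le, B. S. Mordukhovich and M. A. Th\'era, Convergence and stability analysis of a generalized proximal point algorithm and its inexact version, arXiv:2608.01584 (2026).

\bibitem{Lee} J. Lee, Optimal oracle complexity of dual Halpern iteration in normed spaces, arXiv:2610.26484 (2026).

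\bibitem{Lep} O. V. Lepskii, On a problem of adaptive estimation in Gaussian white noise, Theory Probab. Appl. 35 (1990), 454--466.

\bibitem{Rock} R. T. Rockafellar, Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (1976), 877--898.

\bibitem{Tal} M. Talagrand, Compacts de fonctions mesurables et filtres non mesurables, Studia Math. 67 (1980), 13--43.

\bibitem{Zas} A. J. Zaslavski, Convergence of a proximal point method in the presence of computational errors in Hilbert spaces, SIAM J. Optim. 20 (2010), 2413--2421.

\end{thebibliography}
\end{document}
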